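\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ec}{\eta_{\text{c}}}
\newcommand{\ed}{\eta_{\text{d}}}
\newcommand{\Ps}{P^{\text{s}}_{\min}}
\newcommand{\Pb}{P^{\text{b}}_{\max}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Maximum Principle for Online Workload and Energy Coordination Within a Regional Data Center Cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An online controller for a data center cluster has to respect finite buffers and batteries. Huang, Yan and Chen showed that their Lyapunov optimization-based algorithm does so, even though it never imposes these limits. This paper gives a short proof of that guarantee. Workload queues and batteries are treated as nodes of one network, in which optimal flows only run downhill. The six requirements on the parameters then become one inequality per arc and its mirror image, and they prevent the largest violation of a limit from growing. No division of the state space into ranges is needed, and the four assumptions of the original statement are removed. The accompanying optimality gap is also proved, with the original constant, for independent and identically distributed inputs. An explicit example shows that the gap bound fails if the inputs are unrestricted.
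\end{abstract}

\begin{keyword}
data center \sep Lyapunov optimization \sep maximum principle \sep backpressure \sep online algorithm
\end{keyword}

\end{frontmatter}

\section*{NOMENCLATURE}

\subsection*{Indices and Sets}
\begin{tabular}{ll}
$i,k$; $j$ & Back ends; front ends. \\
$\Omega_i^B$, $\Omega_j^F$ & Neighbors of back end $i$ and of front end $j$. \\
\end{tabular}

\subsection*{Parameters}
\begin{tabular}{ll}
$A_j$, $z_i$, $p_i^{\text{b}}$, $p_i^{\text{s}}$ & Demand, solar generation, buying price and selling price. \\
$M_{ij}$, $E_i$, $C_i$, $D_i$, $\overline{U}_{ik}$ & Limits on transfer, processing, charging, discharging and sharing. \\
$Q_j^F$, $Q_i^B$, $\underline{B}_i$, $\overline{B}_i$ & Queue capacities and battery limits. \\
$\alpha_{ij}$, $\beta_i$, $\gamma_j$ & Unit costs of transfer, battery use and rejection. \\
$\ec,\ed>0$ & Battery efficiencies. \\
$V$, $\theta_j$, $\varphi_i$, $\delta_i$, $r_i$ & Tuning constants of the algorithm. \\
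\end{tabular}

\subsection*{Decision Variables}
\begin{tabular}{ll}
$a_j$, $m_{ij}$, $e_i$ & Accepted, transferred and processed workload. \\
$c_i$, $d_i$, $x_i$, $y_i$, $u_{ik}$ & Charged, discharged, bought, sold and shared energy. \\
$q_j^F$, $q_i^B$, $b_i$ & Queue lengths and battery level. \\
$h_j^F$, $h_i^B$, $l_i$ & The corresponding virtual queues. \\
\end{tabular}

\section{Introduction}

Data centers (DCs) in one region can cut their costs by moving workloads, storing energy and sharing it. Since prices, demands and solar generation are hard to forecast, these decisions are made online. Huang, Yan and Chen \cite{HYC} proposed an algorithm that solves one linear program per time slot. The program omits the limits on workload queues and batteries. Their main result \cite[Proposition~1]{HYC} is that suitable parameters make these limits hold anyway. A second result \cite[Proposition~2]{HYC} bounds the distance to the offline optimum.

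Feasibility results of this kind are usually proved by thresholds. Huang and Neely \cite{HN1} shifted the queues in the Lyapunov function to prevent underflow in processing networks. For one DC battery, Urgaonkar et al.\ \cite{UUNS} proved a threshold lemma and then ran an induction with four cases. Qin et al.\ \cite{QCYR} treated storage devices coupled by a power network. The proof in \cite{HYC} follows the threshold pattern for each of three kinds of storage. It uses an auxiliary optimization lemma, eight partial derivatives and nine cases, and it invokes four assumptions on capacities and prices.

Backpressure routing, which goes back to Tassiulas and Ephremides \cite{TE}, offers another viewpoint: data moves only from a longer queue to a shorter one. In \cite{HN2}, a constant is subtracted from every link weight, so that a receiving queue inherits the common upper bound from its sender. That device is the closest ancestor of the argument below. Our observation is that, once the outside world is counted as a node, admission, processing, charging and discharging are links too, and one inheritance inequality covers all of them.

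For the optimality gap, a common route compares the algorithm with stationary randomized policies \cite{UUNS,Neely}. Reference \cite{HN1} uses a dual function instead. We follow the latter idea and claim no novelty for it.

This paper makes two contributions.

1) \textbf{A single argument for all physical limits.} We show that an overflow or an underflow can be inherited from a neighbor but never created. This replaces the lemma, the derivatives and the nine cases of \cite{HYC}. It proves the feasibility guarantee for every choice of optimal solutions, without the four assumptions.

2) \textbf{A precise form of the optimality gap.} The bound in \cite{HYC} is stated without a probabilistic model. We derive it, with the same constant, under the independence hypothesis used in \cite{HN1,UUNS,QCYR}. We also show that it is false for general inputs.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:online} states the algorithm and the guarantees. Section~\ref{sec:case} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs, which use no result from the literature.

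\section{Mathematical Formulation}\label{sec:model}

\subsection{System Overview}

We use the model of \cite{HYC}. Front ends accept workloads and pass them to back ends. Each back end has solar panels and a battery, and it trades energy with the grid and with other back ends. The input $\omega(t)$ in slot $t=1,2,\dots$ collects all $A_j(t)$, $z_i(t)$, $p_i^{\text{b}}(t)$ and $p_i^{\text{s}}(t)$. Inputs are bounded, with
\[
0\le A_j(t)\le A_{j,\max},\qquad \Ps\le p_i^{\text{s}}(t)\le p_i^{\text{b}}(t)\le \Pb .
\]
Relations below hold for all applicable indices, and $t$ is omitted when only one slot is involved.

\subsection{Modeling of Data Center}

\subsubsection{Workload Flows}

The queues evolve by
\begin{subequations}\label{eq:qdyn}
\begin{align}
q_j^F(t+1)&=q_j^F(t)+a_j(t)-\sum\nolimits_{i\in\Omega_j^F}m_{ij}(t),\\
q_i^B(t+1)&=q_i^B(t)+\sum\nolimits_{j\in\Omega_i^B}m_{ij}(t)-e_i(t),
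\end{align}
\end{subequations}
where
\begin{equation}\label{eq:work}
0\le a_j\le A_j,\qquad 0\le m_{ij}\le M_{ij},\qquad 0\le e_i\le E_i .
\end{equation}
We abbreviate $M_j^F=\sum_{i\in\Omega_j^F}M_{ij}$ and $M_i^B=\sum_{j\in\Omega_i^B}M_{ij}$.

\subsubsection{Energy Flows}

The batteries evolve by
\begin{equation}\label{eq:bdyn}
b_i(t+1)=b_i(t)+\ec c_i(t)-d_i(t)/\ed ,
\end{equation}
and the energy decisions obey
\begin{subequations}\label{eq:energy}
\begin{gather}
0\le c_i\le C_i,\qquad 0\le d_i\le D_i,\qquad x_i\ge0,\qquad y_i\ge0,\\
u_{ik}+u_{ki}=0,\qquad |u_{ik}|\le\overline{U}_{ik},\\
e_i=x_i-y_i+d_i-c_i+z_i+\sum\nolimits_{k\ne i}u_{ik}.\label{eq:balance}
\end{gather}
\end{subequations}
One slot costs
\begin{equation}\label{eq:cost}
f=\sum_i\Big(p_i^{\text{b}}x_i-p_i^{\text{s}}y_i+\beta_i(c_i+d_i)\Big)
+\sum_j\Big(\gamma_j(A_j-a_j)+\sum_{i\in\Omega_j^F}\alpha_{ij}m_{ij}\Big).
\end{equation}

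\subsection{Offline Operation of Data Centers}

The physical limits are
\begin{equation}\label{eq:limits}
0\le q_j^F(t)\le Q_j^F,\qquad 0\le q_i^B(t)\le Q_i^B,\qquad \underline{B}_i\le b_i(t)\le\overline{B}_i .
\end{equation}
The initial state is given and satisfies them. The offline problem is
\[
\textbf{P1:}\quad F^*=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[f(t)]
\quad\text{s.t. \eqref{eq:qdyn}--\eqref{eq:energy} and \eqref{eq:limits} for all }t,
\]
where decisions may depend on the entire input sequence.

Reference \cite{HYC} also imposes the following assumptions. We list them only for comparison.

\smallskip
\noindent\textbf{A1}: $Q_j^F\ge A_{j,\max}+M_j^F$.

\noindent\textbf{A2}: $Q_i^B\ge E_i+M_i^B$.

\noindent\textbf{A3}: $\overline{B}_i-\underline{B}_i\ge\ec C_i+D_i/\ed$.

\noindent\textbf{A4}: $\Pb\ec\ed<\Ps+\beta_i(1+\ec\ed)$.

\section{Online Algorithm}\label{sec:online}

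\subsection{Lyapunov Optimization Based Method}

Fix $V>0$. The virtual queues of \cite{HYC} are the shifted levels
\begin{equation}\label{eq:virtual}
h_j^F=q_j^F-\theta_j,\qquad h_i^B=q_i^B-\varphi_i,\qquad l_i=b_i-\delta_i-r_iV .
\end{equation}
Collect them in a vector $\hh(t)$. By \eqref{eq:qdyn} and \eqref{eq:bdyn}, the increment $\DD(t)=\hh(t+1)-\hh(t)$ is a linear function of the decisions in slot $t$ alone. Put $g(t)=\hh(t)\cdot\DD(t)$. In each slot the algorithm applies an optimal solution of
\[
\textbf{P2:}\quad \min\ g(t)+Vf(t)\quad\text{s.t. \eqref{eq:work}, \eqref{eq:energy}}.
\]
This linear program is feasible, because the grid can settle any imbalance. It is bounded below, because \eqref{eq:balance} bounds $x_i-y_i$ and $p_i^{\text{b}}\ge p_i^{\text{s}}$. Hence an optimal solution exists.

\subsection{Performance Guarantee}

Define the largest overflow and the largest underflow by
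\begin{align*}
\overline{\varepsilon}(t)&=\max_{i,j}\big\{0,\ q_j^F(t)-Q_j^F,\ q_i^B(t)-Q_i^B,\ b_i(t)-\overline{B}_i\big\},\\
\underline{\varepsilon}(t)&=\max_{i,j}\big\{0,\ -q_j^F(t),\ -q_i^B(t),\ \underline{B}_i-b_i(t)\big\}.
\end{align*}

\begin{proposition}\label{prop:feasible}
Suppose that, for all $i$, all $j$ and all links,
\begin{subequations}\label{eq:req}
\begin{align}
V\gamma_j&\le Q_j^F-A_{j,\max}-\theta_j,\label{req:a}\\
V\alpha_{ij}&\ge Q_j^F-Q_i^B+M_i^B-\theta_j+\varphi_i,\label{req:mhead}\\
V\alpha_{ij}&\ge M_j^F-\theta_j+\varphi_i,\label{req:mtail}\\
V\Ps&\ge E_i-\varphi_i,\label{req:e}\\
V(\Ps+\beta_i-\ec r_i)&\ge\ec(\delta_i+\ec C_i-\overline{B}_i),\label{req:c}\\
V(-\Pb+\beta_i+r_i/\ed)&\ge(\underline{B}_i+D_i/\ed-\delta_i)/\ed.\label{req:d}
\end{align}
\end{subequations}
Then $\overline{\varepsilon}(t)$ and $\underline{\varepsilon}(t)$ are nonincreasing, for any starting state, any input sequence and any choice of optimal solutions of \textbf{P2}. In particular, if \eqref{eq:limits} holds at $t=1$, it holds for all $t$.
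\end{proposition}

Appendix~A gives the whole proof. The statement contains \cite[Proposition~1]{HYC}, whose requirements on $V$ are the six inequalities \eqref{eq:req}, each divided by the coefficient of $V$. These coefficients are positive in \cite{HYC}. For $\gamma_j$, $\alpha_{ij}$ and $\Ps$ this is tacit there, as the proof multiplies through by them. For the last two it is the stated requirement
\begin{equation}\label{eq:r}
\ed(\Pb-\beta_i)<r_i<(\Ps+\beta_i)/\ec .
\end{equation}
Proposition~\ref{prop:feasible} needs neither these signs nor \textbf{A1}--\textbf{A4}, so it also covers negative prices.

We turn to the cost. Let $\hat f(t)$ be the cost of the algorithm in slot $t$, with ties in \textbf{P2} broken measurably and without using future inputs. Let $\hat F=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[\hat f(t)]$. The constant $N_1+N_2+N_3$ of \cite{HYC} is
\[
N=\frac12\sum_j\max\{A_{j,\max},M_j^F\}^2+\frac12\sum_i\max\{M_i^B,E_i\}^2+\frac12\sum_i\max\{\ec C_i,D_i/\ed\}^2 .
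\]

\begin{proposition}\label{prop:gap}
If the inputs $\omega(t)$ are independent and identically distributed (i.i.d.) over time, then for every $T\ge1$,
\begin{equation}\label{eq:gap}
\frac1T\sum_{t=1}^T\E[\hat f(t)]\le F^*+\frac NV+\frac{\|\hh(1)\|^2}{2VT}.
\end{equation}
In particular, $\hat F-F^*\le N/V$.
\end{proposition}

This is proved in Appendix~B. The i.i.d.\ hypothesis is not written in \cite[Proposition~2]{HYC}. However, the proof there drops a conditioning on the current state and appeals to the law of large numbers. The next section shows that some hypothesis on the inputs is unavoidable.

\section{Case Study}\label{sec:case}

\subsection{Setup}

Take one front end and one back end, and omit their indices. Let $V$ be any positive integer and $n=40V+8$. Set
\begin{gather*}
M=E=C=D=\alpha=\beta=\ec=\ed=p^{\text{b}}=p^{\text{s}}=1,\qquad z=0,\qquad\gamma=20,\\
Q^F=Q^B=n,\qquad \underline{B}=0,\qquad\overline{B}=2,\qquad\theta=2,\qquad\varphi=\delta=r=1 .
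\end{gather*}
All levels start at zero. The demand $A(t)$ equals $2$ for $n$ slots, then $0$ for $n$ slots, and repeats.

Requirement \eqref{req:a} reads $20V\le40V+4$, and the other five read $V\ge0$. Conditions \textbf{A1}--\textbf{A4} and \eqref{eq:r} hold as well, and $N=3$. By \eqref{eq:balance}, the cost is $f=m+e+2c+20(A-a)$.

\subsection{Performance Comparison}

Offline, choose $a=A$, $m=e=1$ and $c=d=0$. The front queue rises to $n$ and returns to zero in each period, while the other levels stay at zero. Thus $F^*\le2$.

Online, the coefficient of $a$ in \textbf{P2} is $q^F-2-20V$. Work is therefore accepted only when $q^F\le20V+2$, so $q^F\le20V+4=n/2$ at all times. Also $q^F\ge0$ by Proposition~\ref{prop:feasible}. During the $n$ busy slots of a period, at most $n$ units are transferred, so at most $3n/2$ of the $2n$ units are accepted. On average, at least $1/4$ unit is rejected per slot.

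The queues are bounded, so the cumulative sums of $a$, $m$ and $e$ differ by bounded amounts. As $T\to\infty$,
\[
\sum_{t=1}^T\hat f(t)\ge2\sum_{t=1}^TA(t)+18\sum_{t=1}^T\big(A(t)-a(t)\big)-O(1)\ge\Big(2+\frac{18}{4}\Big)T-O(1).
\]
Hence $\hat F-F^*\ge9/2>N/V$, although every hypothesis written in \cite{HYC} is met.

\section{Conclusion}\label{sec:conclusion}

We have reproved the feasibility guarantee of \cite{HYC} by placing queues and batteries in one flow network. The analysis shows the following.
\begin{enumerate}
\item The six parameter requirements express one condition on arcs and its mirror image.
\item Under these requirements the largest violation of a limit cannot grow, whether or not \textbf{A1}--\textbf{A4} hold.
\item Feasibility holds for arbitrary inputs. The gap $N/V$ holds for i.i.d.\ inputs and can fail for periodic ones.
\end{enumerate}
Storage with leakage, where a level changes even when no controlled flow is present, is a natural next case to examine.

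\appendix

\section{Proof of Proposition \ref{prop:feasible}}

Regard each virtual queue as a node $\nu$ of height $h_\nu$. The limits \eqref{eq:limits} read $\underline{h}_\nu\le h_\nu\le\overline{h}_\nu$. In one slot, node $\nu$ receives at most $W_\nu^+$ and sends at most $W_\nu^-$, where
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccc}
\hline
$h_\nu$ & $\underline{h}_\nu$ & $\overline{h}_\nu$ & $W_\nu^+$ & $W_\nu^-$\\
\hline
$h_j^F$ & $-\theta_j$ & $Q_j^F-\theta_j$ & $A_{j,\max}$ & $M_j^F$\\
$h_i^B$ & $-\varphi_i$ & $Q_i^B-\varphi_i$ & $M_i^B$ & $E_i$\\
$l_i$ & $\underline{B}_i-\delta_i-r_iV$ & $\overline{B}_i-\delta_i-r_iV$ & $\ec C_i$ & $D_i/\ed$\\
\hline
\end{tabular}
\end{center}
Add an outside node $0$ with $h_0=\underline{h}_0=\overline{h}_0=0$ at all times. Then $\overline{\varepsilon}=\max_\nu(h_\nu-\overline{h}_\nu)$ and $\underline{\varepsilon}=\max_\nu(\underline{h}_\nu-h_\nu)$.

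Heights change only through the flows $w\ge0$ in the next table. Any one flow can be set to zero within the constraints of \textbf{P2}, if the grid settles the difference as shown. By \eqref{eq:cost}, doing so lowers $f$ by at least $\pi w$, where $\pi$ may be negative.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccc}
\hline
Flow $w$ & Arc $\mu\to\nu$ & Settlement & $\pi$ & \eqref{eq:head} is & \eqref{eq:tail} is\\
\hline
$a_j$ & $0\to h_j^F$ & none & $-\gamma_j$ & \eqref{req:a} & --\\
$m_{ij}$ & $h_j^F\to h_i^B$ & none & $\alpha_{ij}$ & \eqref{req:mhead} & \eqref{req:mtail}\\
$e_i$ & $h_i^B\to0$ & add $e_i$ to $y_i$ & $\Ps$ & -- & \eqref{req:e}\\
$\ec c_i$ & $0\to l_i$ & add $c_i$ to $y_i$ & $(\beta_i+\Ps)/\ec$ & \eqref{req:c} & --\\
$d_i/\ed$ & $l_i\to0$ & add $d_i$ to $x_i$ & $\ed(\beta_i-\Pb)$ & -- & \eqref{req:d}\\
\hline
\end{tabular}
\end{center}
As the last two columns record, the requirements \eqref{eq:req} say exactly that on every arc $\mu\to\nu$,
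\begin{align}
V\pi&\ge\overline{h}_\mu-\overline{h}_\nu+W_\nu^+\qquad\text{if }\nu\ne0,\label{eq:head}\\
V\pi&\ge\underline{h}_\mu-\underline{h}_\nu+W_\mu^-\qquad\text{if }\mu\ne0.\label{eq:tail}
\end{align}

Suppose an optimal solution in slot $t$ has $w>0$ on the arc $\mu\to\nu$. This flow contributes $w(h_\nu-h_\mu)$ to $g$, so setting it to zero lowers $g+Vf$ by at least $w(h_\nu-h_\mu+V\pi)$. By optimality, the flow runs downhill:
\[
h_\nu(t)+V\pi\le h_\mu(t).
\]
Combining this with \eqref{eq:head} and \eqref{eq:tail}, respectively, gives
\begin{align*}
h_\nu(t+1)-\overline{h}_\nu&\le h_\nu(t)+W_\nu^+-\overline{h}_\nu\le h_\mu(t)-\overline{h}_\mu\le\overline{\varepsilon}(t)\qquad\text{if }\nu\ne0,\\
\underline{h}_\mu-h_\mu(t+1)&\le\underline{h}_\mu+W_\mu^--h_\mu(t)\le\underline{h}_\nu-h_\nu(t)\le\underline{\varepsilon}(t)\qquad\text{if }\mu\ne0.
\end{align*}
A node rises only if it receives a positive flow, so the first line yields $\overline{\varepsilon}(t+1)\le\overline{\varepsilon}(t)$. A node falls only if it sends one, so the second yields $\underline{\varepsilon}(t+1)\le\underline{\varepsilon}(t)$. \hfill$\square$

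\section{Proof of Proposition \ref{prop:gap}}

Let $\psi(\hh,\omega)$ be the optimal value of \textbf{P2} for virtual queues $\hh$ and input $\omega$, and let $\Psi(\hh)=\E[\psi(\hh,\omega(1))]$. All expectations below are defined, since $f$ is bounded below and $\psi$ is bounded when $\hh$ is bounded.

Fix a deterministic vector $\hh$ and any feasible policy of \textbf{P1}, with costs $f(t)$ and increments $\DD(t)$. Its decisions satisfy the constraints of \textbf{P2}, so $\psi(\hh,\omega(t))\le\hh\cdot\DD(t)+Vf(t)$. The inputs are identically distributed, so averaging gives
\[
\Psi(\hh)\le\frac1T\,\hh\cdot\E\Big[\sum_{t=1}^T\DD(t)\Big]+\frac VT\sum_{t=1}^T\E[f(t)].
\]
The sum of the increments telescopes and is bounded by \eqref{eq:limits}. Taking the lower limit in $T$ and then the infimum over policies, we obtain $\Psi(\hh)\le VF^*$ for every $\hh$.

Now consider the online algorithm. Its state $\hh(t)$ is independent of $\omega(t)$, so
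\[
\E[g(t)+V\hat f(t)]=\E[\psi(\hh(t),\omega(t))]=\E[\Psi(\hh(t))]\le VF^*.
\]
Coordinate $\nu$ of its increment lies in $[-W_\nu^-,W_\nu^+]$. Hence $L(t)=\frac12\|\hh(t)\|^2$ satisfies $L(t+1)-L(t)\le g(t)+N$, and
\[
\E[L(t+1)]-\E[L(t)]+V\E[\hat f(t)]\le VF^*+N.
\]
Sum over $t=1,\dots,T$, use $L(T+1)\ge0$, and divide by $VT$ to obtain \eqref{eq:gap}. \hfill$\square$

\end{document}
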